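# Countable Switching and Lossless Convexification for Optimal Control Problems with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how irregular the solution of a convex optimal control problem can be. The dynamics are linear, and the costs and constraints are subanalytic, which covers every second-order cone or semidefinite model. We prove that, outside a closed countable set of times, every extremal can locally exchange its adjoint with an analytic extremal. The depth to which the exceptional times accumulate is bounded in terms of the state dimension. It follows that the input is analytic outside such a set if optimal inputs are unique, or if there is no singular interval. No genericity, polyhedrality or strict convexity in the input is assumed. State constraints given by analytic inequalities may be active on any set of times. For general subanalytic state constraints, the exceptional set has measure zero. For semi-continuous inputs, these results eliminate the fat Cantor set pathology left open by Malyuta and Açıkmeşe. An example shows that the pathology does occur when the cost is merely convex. We also give a necessary and sufficient test, decidable for semialgebraic data, for all normal extremals of the relaxation to be lossless.

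## 1. Introduction

We prove that the switching times of a broad class of convex optimal control problems form a countable set. Switching times can accumulate, and so can their accumulation points. The following notion measures this nesting.

**Definition 1.** For a subset $\mathcal E$ of a Euclidean space, let $\mathcal E^{(0)}=\mathcal E$, and let $\mathcal E^{(k+1)}$ be $\mathcal E^{(k)}$ without its isolated points. The *rank* of $\mathcal E$ is the least $k$ such that $\mathcal E^{(k)}=\emptyset$.

A set of finite rank is countable, so it contains no Cantor set.

Lossless convexification replaces a non-convex input set by a convex one and uses the maximum principle to show that the relaxed solution obeys the original constraints (Açıkmeşe and Ploen, 2007; Açıkmeşe and Blackmore, 2011). Harris and Açıkmeşe (2014) allowed affine state constraints. Malyuta and Açıkmeşe (2019) treated several semi-continuous inputs, a convex state cost, and convex state constraints that are active at discrete times. Their argument excludes degeneracy on intervals, whereas the conclusion needs it excluded almost everywhere. They therefore assume that degeneracy does not occur on a nowhere dense set of positive measure, such as a fat Cantor set. They leave this assumption, and persistently active state constraints, to future work.

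Behind their assumption lies a basic regularity question. Sussmann (1986) showed that analytic problems have optimal inputs that are analytic on an open dense set of times. Agrachev (2014, Problem I.B) asked, for analytic time-optimal problems, whether countably many switchings suffice. Finitely many do not suffice, even for convex problems (Fuller, 1963). Convex problems with several inputs can chatter chaotically (Zelikin et al., 2017), and Zelikin (1995) gave extremal problems with infinitely many accumulation points of switchings.

Positive results are known for special polyhedral classes (Brunovský, 1980; Shindin and Weiss, 2014). The closest conclusion to ours is due to Boarotto and Sigalotti (2019), who bound the rank of the switching set for *generic* single-input time-optimal problems without state constraints. A genericity theorem cannot be applied to a prescribed vehicle model.

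Our main contribution is a rank bound in which convexity takes the place of genericity. It permits any number of inputs, curved input sets, nonsmooth costs, time-varying dynamics and active state constraints. The proof uses stratifications as in Sussmann (1986), averaging at accumulation times as in Boarotto and Sigalotti (2019), and the monotonicity of convex Hamiltonian systems (Rockafellar, 1970). The new step is Lemma 3, which shows that short excursions from a stratum are harmless outside a set of lower dimension. It applies the Borsuk–Ulam theorem with a sign encoding like that of Hobby and Rice (1965).

Section 2 defines the problems and Section 3 states the results. Section 4 collects the tools, and Section 5 gives the proofs. Section 6 contains examples, Section 7 lists what remains open, and Section 8 concludes.

*Notation:* sets are calligraphic and $\|\cdot\|$ is the Euclidean norm. The subdifferential with respect to the state is $\partial$, and $\mathcal N_{\mathcal X}(x)$ is the normal cone. The contingent cone to $\mathcal S$ at $z$ is $T_z\mathcal S$, which is the tangent space when $\mathcal S$ is a manifold. Intervals have positive length, and $\dim\emptyset=-1$. Inputs that agree almost everywhere (a.e.) are identified.

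## 2. Problem Definition

We consider the following convex problem.

**Problem $\mathcal G$.**
$$
\begin{aligned}
\min\ \ & m(t_f,x(t_f))+\int_0^{t_f}\ell(t,x(t))+c(u(t))\,dt\quad\text{s.t.}\\
&\dot x=A(t)x+B(t)u+w(t),\quad x(0)=x_0,\\
&u(t)\in\mathcal W(t)\subset\mathbb R^p,\quad x(t)\in\mathcal X\subseteq\mathbb R^n,\quad b(x(t_f))=0.
\end{aligned}
$$

The final time may be fixed or free, and nothing is assumed about $m$ and $b$. Time arguments will often be omitted.

**Assumption 1.** The function $\ell$ is continuous, and convex in $x$. The function $c:\mathbb R^p\to\mathbb R$ is convex, and $\mathcal X$ is closed and convex. The sets $\mathcal W(t)$ are nonempty, compact, convex and Hausdorff continuous in $t$.

**Assumption 2.** The coefficients $A,B,w$ are analytic. The set $\mathcal X$ and the graphs of $\ell$, $c$ and $\mathcal W$ are subanalytic.

Both assumptions stand throughout, except in the first example of Section 6. Assumption 2 holds for analytic data and for semialgebraic data.

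The semi-continuous problem of Malyuta and Açıkmeşe (2019) has time-invariant data, input $u=(u_1,\dots,u_M)$, and
$$
Bu=B_0\sum_{i=1}^M u_i,\qquad c(u)=\zeta\sum_{i=1}^M\|u_i\|,\qquad \zeta\in\{0,1\}.
$$
We are given polyhedral pointing cones $\mathcal U_i\ne\{0\}$, bounds $0<\rho_1^i<\rho_2^i$ and an integer $1\le K\le M$. **Problem $\mathcal O$** uses the non-convex input set
$$
\mathcal W_{\mathcal O}=\{u:\ u_i\in\mathcal U_i,\ \|u_i\|\in\{0\}\cup[\rho_1^i,\rho_2^i],\ \text{at most $K$ of the $u_i$ are nonzero}\}.
$$
Its relaxation, **Problem $\mathcal R$**, is the instance of Problem $\mathcal G$ with
$$
\mathcal W=\Big\{u:\ u_i\in\mathcal U_i,\ \|u_i\|\le\rho_2^i,\ \sum_i\|u_i\|/\rho_2^i\le K\Big\}.
$$
This is their relaxation with the slack variables eliminated by the optimal choice $\sigma_i=\|u_i\|$, $\gamma_i=\|u_i\|/\rho_2^i$. We call $u\in\mathcal W_{\mathcal O}$ *bang-bang* if $\|u_i\|\in\{0,\rho_2^i\}$ for all $i$.

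## 3. Switching Structure and Lossless Convexification

This section states the results, first for Problem $\mathcal G$ and then for Problem $\mathcal R$. Put
$$
h(t,\lambda,u)=\lambda^{\mathsf T}Bu-c(u),\qquad \Omega(t,\lambda)=\operatorname*{argmax}_{u\in\mathcal W(t)}h(t,\lambda,u).
$$

A (normal) *extremal* is a triple $(x,u,\lambda)$ on $[0,t_f]$ with the following properties. The pair $(x,u)$ satisfies the dynamics and the input and state constraints. The adjoint $\lambda$ is right-continuous and has bounded variation, and
$$
u(t)\in\Omega(t,\lambda(t))\ \text{a.e.},\qquad d\lambda=(-A^{\mathsf T}\lambda+v)\,dt+\nu\,d\mu. \tag{1}
$$
Here $v(t)\in\partial\ell(t,x(t))$ a.e., $\mu$ is a finite nonnegative measure, and $\nu$ is $\mu$-integrable with $\nu(t)\in\mathcal N_{\mathcal X}(x(t))$ for $\mu$-almost every $t$. An *abnormal* extremal is an extremal of the problem with $\ell=0$ and $c=0$, so results on extremals apply to it after this substitution.

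Let $\varphi(t,\cdot)$ equal $\ell(t,\cdot)$ on $\mathcal X$ and $+\infty$ elsewhere, so that $\partial\varphi=\partial\ell+\mathcal N_{\mathcal X}$. An *arc* is an analytic triple $(\bar x,\bar u,\bar\lambda)$ on an open interval that satisfies, at every time,
$$
\dot{\bar x}=A\bar x+B\bar u+w,\qquad \bar u\in\Omega(t,\bar\lambda),\qquad \bar v:=\dot{\bar\lambda}+A^{\mathsf T}\bar\lambda\in\partial\varphi(t,\bar x).
$$

**Definition 2.** An arc is a *companion* of an extremal on an open interval if
$$
\Delta(t)=(x(t)-\bar x(t))^{\mathsf T}(\lambda(t)-\bar\lambda(t))
$$
is constant there. It is an *$\mathcal L$-companion*, for a set $\mathcal L\subseteq\mathbb R\times\mathbb R^p$, if also $(t,\bar u(t))\in\mathcal L$ throughout the interval. The *exceptional set* $\Sigma$ is the closed set of times in $[0,t_f]$ that lie in no open interval with a companion.

Lemma 1 will show that a companion supplies an analytic adjoint $\bar\lambda$ for $(x,u)$, and an analytic maximizing input $\bar u$ for $\lambda$.

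The following conditions are used only where stated.

**Condition 1.** There are functions $g_1,\dots,g_{n_g}$, analytic on a neighborhood of $x([0,t_f])$ and nonpositive on its intersection with $\mathcal X$, such that
$$
\nu\,d\mu=\sum_j\nabla g_j(x)\,d\mu_j.
$$
Each $\mu_j$ is a finite nonnegative measure carried by $\{t:g_j(x(t))=0\}$.

**Condition 2.** There is no interval on which $\Omega(t,\lambda(t))$ has more than one element for almost every $t$.

**Condition 3.** On every subinterval of $[0,t_f]$, and for every pair of end states, at most one admissible input minimizes $\int\ell+c\,dt$.

**Theorem 1a.** *For every extremal, $\Sigma$ has measure zero. More precisely, let $\mathcal L$ be subanalytic. Then almost every $t$ with $(t,u(t))\in\mathcal L$ lies in an open interval with an $\mathcal L$-companion.*

**Theorem 1b.** *If Condition 1 holds, then $\Sigma$ is countable and has rank less than $4^{n+1}$.*

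**Theorem 2a.** *If Condition 2 or Condition 3 holds, the input of an extremal is analytic outside a closed set of measure zero. If Condition 1 also holds, this set can be taken countable, of rank at most $4^{n+1}$.*

**Theorem 2b.** *Let $\mathcal X=\mathbb R^n$ and let Condition 3 hold. Then every optimal input of Problem $\mathcal G$, normal or not, is analytic outside a closed countable set of rank at most $4^{n+1}+1$.*

For Problem $\mathcal R$, the primer vector is $y=B_0^{\mathsf T}\lambda$. Define the gains
$$
\Gamma_i(y)=\rho_2^i\big(\max\{y^{\mathsf T}e:\ e\in\mathcal U_i,\ \|e\|=1\}-\zeta\big),
$$
with $\zeta$ replaced by $0$ for an abnormal extremal. These agree with the gains of Malyuta and Açıkmeşe (2019), except that ours are strictly negative inside the polar cone of $\mathcal U_i$ even when $\zeta=0$.

Order the gains as $\Gamma_{(1)}\ge\dots\ge\Gamma_{(M)}$. A time is a *tie* if $\Gamma_{(j)}=0$ for some $j\le K$, or if $K<M$ and $\Gamma_{(K)}=\Gamma_{(K+1)}\ge0$.

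**Theorem 3.** *Let $(x,u)$ solve Problem $\mathcal R$, with a normal or abnormal adjoint $\lambda$. Almost every time at which $u$ is not bang-bang lies in an interval of ties.*

*In particular, suppose that no interval consists of ties. Then $(x,u)$ is globally optimal for Problem $\mathcal O$, whatever the set of times at which the state constraint is active. On each component of $[0,t_f]\setminus\Sigma$, the input is analytic and the set of active inputs is constant.*

The last result is an a priori test. For $z=(t,x,\lambda)$, let
$$
\mathcal F(z)=\big\{(u,\dot z):\ u\in\Omega(t,\lambda),\ \dot z=(1,\ Ax+Bu+w,\ -A^{\mathsf T}\lambda+v),\ v\in\partial\varphi(t,x)\big\}.
$$
For Problem $\mathcal R$, set $\mathcal S_0=\mathbb R^{1+2n}$ and
$$
\mathcal S_{j+1}=\{z\in\mathcal S_j:\ \exists(u,\dot z)\in\mathcal F(z)\ \text{with}\ u\notin\mathcal W_{\mathcal O},\ \dot z\in T_z\mathcal S_j\}. \tag{2}
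$$

**Theorem 4.** *Let $\ell$ and $\mathcal X$ be semialgebraic. All normal extremals of Problem $\mathcal R$, over all initial states and horizons, satisfy $u(t)\in\mathcal W_{\mathcal O}$ a.e. if and only if $\mathcal S_{2n+1}=\emptyset$. This is decidable when the data have real algebraic coefficients.*

*If $\mathcal S_{2n+1}\neq\emptyset$, then some instance with fixed final time, free final state and linear terminal cost has an optimal input that lies outside $\mathcal W_{\mathcal O}$ at all times.*

### 3.1 Discussion on the Conditions

Condition 1 is the usual form of the multipliers when $\mathcal X$ is described near the trajectory by analytic inequalities (Hartl et al., 1995). It holds with $n_g=0$ when the state constraint is inactive. It restricts neither the order of the constraints nor the contact times.

Condition 3 allows singular arcs. It holds, for example, if $\ell$ is a strictly convex function of a linear output whose history, together with the initial state, determines the input. This includes Fuller's problem and its versions with several inputs.

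The four conditions of Malyuta and Açıkmeşe (2019) serve to exclude ties. Theorem 3 shows that excluding them on intervals is enough. Recursion (2) is a set-valued form of the algorithms for the weakly unobservable subspace (Trentelman et al., 2001) and for zero dynamics (Isidori, 1995).

## 4. Maximum Principle and Subanalytic Geometry

This section states the known results that the proofs use.

The maximum principle is what makes optimal solutions normal or abnormal extremals (Vinter, 2000, Chapters 6 and 9). Our proofs need only one case of it. If $\mathcal X=\mathbb R^n$, the final time is fixed, the final state is free and $m$ is linear, then every optimal pair is part of a normal extremal. For this it suffices that $\mathcal W(t)$ be measurable and bounded.

We call a set or map *definable* if it is globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. So is the restriction to a compact box of a map that is analytic near the box. We use the following facts (van den Dries and Miller, 1996; van den Dries, 1998).

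- **(D1)** Sets described by first-order formulas in definable sets are definable.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** Given finitely many definable sets and maps, there is a finite cylindrical decomposition into analytic cells that is compatible with the sets and on which the maps are analytic. In particular, a definable subset of $\mathbb R^d$ with empty interior has dimension less than $d$.
- **(D4)** A nonempty definable set satisfies $\dim(\operatorname{cl}\mathcal S\setminus\mathcal S)<\dim\mathcal S$.
- **(D5)** A bounded definable one-parameter family of nonempty compact sets is Hausdorff continuous outside finitely many parameters (see Daniilidis and Pang, 2011).

The Borsuk–Ulam theorem states that a continuous map from a sphere centered at the origin of $\mathbb R^{k+1}$ into $\mathbb R^k$ takes equal values at some pair $\pm\sigma$.

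We also need two properties of rank. It is local: a set has rank at most $k$ if this is true near each of its points. It is also subadditive under unions, because a set has rank at most $k$ exactly when it is a union of $k$ discrete sets.

To see the last claim, note first that the layers $\mathcal E^{(j)}\setminus\mathcal E^{(j+1)}$ are discrete. Conversely, if $\mathcal E$ is a union of $k$ discrete sets, each point of $\mathcal E$ has a punctured neighborhood that meets at most $k-1$ of them. By induction this punctured neighborhood misses $\mathcal E^{(k-1)}$, so $\mathcal E^{(k)}=\emptyset$.

## 5. Switching Structure and Lossless Convexification Proofs

We split the phase space into manifolds of two kinds. Manifolds of the first kind are met at isolated points, and those of the second kind are filled with arcs. On the second kind, two nearby visits produce a companion, except on a subset of lower dimension. Induction on the dimension then bounds the rank.

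Fix an extremal and write $z(t)=(t,x(t),\lambda(t))$. Its *visited points* are the one-sided limits $z(t\pm)$, taken within $[0,t_f]$. They form a bounded set. By (D1), the graph of $\mathcal F$ is definable over any bounded definable subset of $[0,t_f]\times\mathbb R^{2n}$.

**Lemma 1.** *For an extremal and an arc, or for two arcs, $\Delta$ is nondecreasing. If $\Delta$ is constant on an open interval, then a.e. on that interval*
$$
\bar u\in\Omega(t,\lambda),\qquad u\in\Omega(t,\bar\lambda),\qquad \bar v\in\partial\varphi(t,x). \tag{3}
$$

*Proof.* The function $x-\bar x$ is locally Lipschitz, so the product rule for measures applies. The terms containing $A$ cancel, and
$$
\begin{aligned}
d\Delta={}&\big[h(t,\lambda,u)-h(t,\lambda,\bar u)\big]dt+\big[h(t,\bar\lambda,\bar u)-h(t,\bar\lambda,u)\big]dt\\
&+\big[\ell(t,x)-\ell(t,\bar x)-\bar v^{\mathsf T}(x-\bar x)\big]dt\\
&+\big[\ell(t,\bar x)-\ell(t,x)-v^{\mathsf T}(\bar x-x)\big]dt+\nu^{\mathsf T}(x-\bar x)\,d\mu.
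\end{aligned}
$$
All five terms are nonnegative. If $\Delta$ is constant they all vanish, and the first three give (3). For two arcs, use the same formula with $v\in\partial\varphi(t,x)$ and $\mu=0$. ∎

Fix a subanalytic set $\mathcal L$. A point $z$ of a manifold $\mathcal Z$ is a *tangency point* if some $(u,\dot z)\in\mathcal F(z)$ has $(t,u)\in\mathcal L$ and $\dot z\in T_z\mathcal Z$. We call $\mathcal Z$ *transversal* if it has no tangency point. We call it *sliding* if such a pair can be chosen at every point as an analytic function of $z$. On a sliding manifold, the integral curves of the chosen vector field are arcs with $(t,\bar u(t))\in\mathcal L$.

**Lemma 2.** *Let $\mathcal S$ be a definable set of dimension $d\ge0$ over which $\mathcal F$ is definable. After removal of a definable set of dimension less than $d$, it is a finite union of $d$-dimensional definable analytic manifolds. Each is open in $\mathcal S$ and is either transversal or sliding.*

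*Proof.* Decompose $\mathcal S$ by (D3). Remove the cells of dimension less than $d$, and all points that lie in the closure of a cell other than their own. By (D4), the removed set has dimension less than $d$, and what remains of each cell is open in $\mathcal S$.

The tangency points of these manifolds form a definable set, on which (D2) selects a pair $(u,\dot z)$. Decompose again, compatibly with this set and this selection, and make the same removals. The remaining pieces are open in the earlier manifolds, so their tangent spaces are unchanged. ∎

By one more refinement, finitely many definable functions with finitely many values can be made constant on each manifold.

**Lemma 3.** *Let $\mathcal Z$ be sliding. Every point of $\mathcal Z$ has an open neighborhood $\mathcal Y\subseteq\mathcal Z$ and a definable set $\mathcal D\subset\mathcal Y$, with $\dim\mathcal D<\dim\mathcal Z$, for which the following holds. Let $z\in\mathcal Y\setminus\mathcal D$ be visited at time $t$. If a point of $\mathcal Z$ sufficiently close to $z$ is visited at a time $t'\ne t$, then there is an $\mathcal L$-companion on the open interval between $t$ and $t'$.*

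*Proof.* Let $\dim\mathcal Z=k+1$. The vector field has time component $1$, so it has an analytic flow-box chart
$$
(t,\theta)\mapsto(t,x_\theta(t),\lambda_\theta(t)),\qquad (t,\theta)\in\mathcal I\times\Theta\subset\mathbb R\times\mathbb R^k,
$$
in which each $\theta$ labels an arc. Shrink the open box $\mathcal I\times\Theta$ so that the chart is analytic near its closure, and hence definable. Let $\mathcal Y$ be its image, which we identify with the box. Put
$$
Q_t(\theta,\eta)=(x_\theta(t)-x_\eta(t))^{\mathsf T}(\lambda_\theta(t)-\lambda_\eta(t)).
$$
This function is symmetric in $(\theta,\eta)$ and vanishes when $\theta=\eta$. By Lemma 1, it is nondecreasing in $t$.

Define the definable relation
$$
(t,\theta)\prec(t',\theta')\iff t<t'\ \text{ and }\ Q_t(\theta,\eta)<Q_{t'}(\theta',\eta)\ \text{ for all }\eta\in\Theta. \tag{4}
$$

Suppose that $(t,\theta)$ and $(t',\theta')$ are visited, that $t<t'$, and that (4) fails. For some arc $\eta$, the value of $\Delta$ at the later visit is then at most its value at the earlier visit. By Lemma 1, $\Delta$ is constant on $(t,t')$, so this arc is an $\mathcal L$-companion. We may therefore take $\mathcal D=\mathcal D^+\cup\mathcal D^-$, where
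$$
\mathcal D^+=\{a:\ a\in\operatorname{cl}\{a':a\prec a'\}\},\qquad \mathcal D^-=\{a:\ a\in\operatorname{cl}\{a':a'\prec a\}\}.
$$
It remains to show that these definable sets have empty interior. We use only the listed properties of $Q$. The function $-Q_{-t}$ has the same properties and exchanges the two sets, so it suffices to treat $\mathcal D^+$.

*Step 1: a continuous family of jumps.* Suppose that $\mathcal D^+$ contains an open box. By (D2), there is a definable map $\Phi$ such that, for $a$ in this box and $0<s<1$,
$$
a\prec\Phi(a,s),\qquad \|\Phi(a,s)-a\|<s. \tag{5}
$$
Apply (D3) to $\Phi$. Over an open cell of the $a$-space, the lowest cell of its domain has the form $\{0<s<\beta(a)\}$, with $\beta$ continuous and positive. Hence $\Phi$ is continuous on $\mathcal I'\times\Theta'\times(0,s_0)$ for some smaller open box $\mathcal I'\times\Theta'$ and some $s_0>0$. By (5), setting $\Phi(a,0)=a$ extends it continuously to $s=0$. Let $\phi$ be the $\theta$-component of $\Phi$.

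*Step 2: two jump sequences with equal endpoints.* Choose $t_1<\dots<t_{k+2}$ in $\mathcal I'$ and $\theta_0\in\Theta'$. Choose $r>0$ smaller than $s_0$ and than every $t_{i+1}-t_i$, and such that the closed ball of radius $(k+1)r$ about $\theta_0$ lies in $\Theta'$. For $\sigma\in\mathbb R^{k+1}$ with $\|\sigma\|=r$, define
$$
\theta_0(\sigma)=\theta_0,\qquad \theta_i(\sigma)=\phi\big(t_i,\theta_{i-1}(\sigma),\max\{\sigma_i,0\}\big),\quad i=1,\dots,k+1.
$$
These maps take values in $\Theta'$ and are continuous. By the Borsuk–Ulam theorem, $\theta_{k+1}(\sigma)=\theta_{k+1}(-\sigma)$ for some $\sigma$.

*Step 3: contradiction.* For this $\sigma$, put
$$
q_i=Q_{t_{i+1}}(\theta_i(\sigma),\theta_i(-\sigma)),\qquad i=0,\dots,k+1.
$$
Then $q_0=q_{k+1}=0$.

If $\sigma_i=0$, neither sequence moves at step $i$, so $q_i\ge q_{i-1}$.

If $\sigma_i>0$, the second sequence stays at $\eta=\theta_{i-1}(-\sigma)$. The first makes a jump (5) that ends at some time $\tau\in(t_i,t_{i+1})$. Therefore
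$$
q_i\ \ge\ Q_\tau(\theta_i(\sigma),\eta)\ >\ Q_{t_i}(\theta_{i-1}(\sigma),\eta)\ =\ q_{i-1}.
$$
If $\sigma_i<0$, the symmetry of $Q$ gives the same strict inequality. Since $\sigma\ne0$, we obtain $q_{k+1}>q_0$, a contradiction. ∎

**Lemma 4.** *Let $\mathcal E$ be a set of visited points, none of whose times lies in an open interval with an $\mathcal L$-companion. Let $\mathcal S_*\subset[0,t_f]\times\mathbb R^{2n}$ be a bounded definable set containing $\mathcal E$. Suppose that every nonempty definable $\mathcal S\subseteq\mathcal S_*$ has a decomposition as in Lemma 2 whose transversal manifolds meet $\mathcal E$ in discrete sets. Then $\mathcal E$ has rank at most $4^{n+1}-1$.*

*Proof.* We show by induction that $\mathcal E\cap\mathcal S$ has rank at most $\kappa_d=2^{d+1}-1$ whenever $\mathcal S\subseteq\mathcal S_*$ is definable and $\dim\mathcal S\le d$. The case $d=-1$ is trivial.

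Decompose $\mathcal S$. The removed set contributes rank at most $\kappa_{d-1}$. On a transversal manifold, the rank is at most $1$.

On a sliding manifold, take $\mathcal Y$ and $\mathcal D$ from Lemma 3. We claim that $\mathcal E\cap(\mathcal Y\setminus\mathcal D)$ is discrete. Otherwise one of its points, with time $t$, is the limit of other points of this set, with times $t_j$. At most two points are visited at each time, so we may take $(t_j)$ strictly monotone. For large $j$, Lemma 3 gives an $\mathcal L$-companion between $t$ and $t_j$. That interval contains $t_{j+1}$, contrary to the hypothesis on $\mathcal E$.

The induction hypothesis applies to $\mathcal D$, so $\mathcal E\cap\mathcal Y$ has rank at most $\kappa_{d-1}+1$. The manifolds are open in $\mathcal S$ and rank is local, so the same bound holds on their union. Subadditivity gives the bound $2\kappa_{d-1}+1=\kappa_d$. Finally, take $\mathcal S=\mathcal S_*$ and $d=2n+1$. ∎

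*Proof of Theorem 1a.* For almost every $t$, the curve $z$ is differentiable and $(u(t),\dot z(t))\in\mathcal F(z(t))$. This follows from (1) by taking the absolutely continuous part of $\mu$. Let $\mathcal E$ consist of the points $z(t)$ at those of these times for which $(t,u(t))\in\mathcal L$ and $t$ lies in no open interval with an $\mathcal L$-companion.

If $z(t)$ is not isolated in $\mathcal E\cap\mathcal Z$, then $\dot z(t)$ is a limit of secants of $\mathcal Z$, so $z(t)$ is a tangency point. Thus $\mathcal E$ meets every transversal manifold in a discrete set. By Lemma 4, $\mathcal E$ is countable, which proves the second assertion. The first is the case $\mathcal L=\mathbb R\times\mathbb R^p$. ∎

### 5.1 Countability and Active State Constraints

The preceding proof discards a null set of times. To prove countability, we must find a tangent velocity at *every* accumulation point. The difficulty is that the measures $\mu_j$ may move the adjoint much faster than time advances. We factor out the directions in which this can happen.

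*Proof of Theorem 1b.* Take $\mathcal L=\mathbb R\times\mathbb R^p$, and let $\mathcal E$ be the compact set of points visited at times in $\Sigma$. Choose $\mathcal S_*$ so that its states lie in $\mathcal X$ and in a compact semialgebraic neighborhood of the trajectory near which the $g_j$ are analytic.

Put $G_j(z)=(0,0,\nabla g_j(x))$. If $g_j(x)=0$, then $x$ is a local maximizer of $g_j$ on $\mathcal X$, so $\nabla g_j(x)\in\mathcal N_{\mathcal X}(x)$. For a manifold $\mathcal Z$ and $z\in\mathcal Z$, define the convex cone
$$
\mathcal C(z)=\Big\{\eta\ge0:\ \eta_jg_j(x)=0\ \text{for all }j,\ \ \sum_j\eta_jG_j(z)\in T_z\mathcal Z\Big\}.
$$
Let $J(z)$ be the union of the supports of its elements. By convexity, some element has support exactly $J(z)$. Put
$$
\mathcal V(z)=T_z\mathcal Z+\operatorname{span}\{G_j(z):j\in J(z)\}.
$$
Choose the decompositions in Lemma 2 so that $J=J(z)$ and $\dim\mathcal V(z)$ are constant on each manifold. We claim that every non-isolated point $z_*=(t_*,x_*,\lambda_*)$ of $\mathcal E\cap\mathcal Z$ is a tangency point.

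*Step 1: averaging.* Let $z_k\to z_*$ in $\mathcal E\cap\mathcal Z$, with times $t_k=t_*+\epsilon\delta_k$, where $\delta_k\downarrow0$ and $\epsilon\in\{1,-1\}$ is fixed. Then $z_*$ is the limit of $z(t)$ from that side.

Let $\eta_j^k$ be the $\mu_j$-measure of the interval between $t_*$ and $t_k$. We exclude $t_*$, and include $t_k$ or not according to which one-sided limit $z_k$ is. Then $\eta_j^k\to0$. If $g_j(x_*)\ne0$, then $\eta_j^k=0$ for large $k$.

Since $x$ is Lipschitz, $G_j$ varies by $O(\delta_k)$ along this interval. Integrating the dynamics and (1) gives
$$
\epsilon(z_k-z_*)=\delta_kf_k+\sum_j\eta_j^kG_j(z_*)+o(\delta_k), \tag{6}
$$
where $f_k$ is the mean of $(1,Ax+Bu+w,-A^{\mathsf T}\lambda+v)$ over the interval.

The maps $\Omega$ and $\partial\ell$ are upper semicontinuous with compact convex values. Along a subsequence, the means of $u$ and $v$ therefore converge to some $u_*\in\Omega(t_*,\lambda_*)$ and $v_*\in\partial\ell(t_*,x_*)$. Hence $f_k\to f$ with $(u_*,f)\in\mathcal F(z_*)$.

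*Step 2: removing the directions in $J$.* On $\mathcal Z\times\mathbb R^J$, define
$$
\Psi(z,\xi)=z-\sum_{j\in J}\xi_jG_j(z).
$$
For fixed $\xi$, this formula adds a function of $x$ to $\lambda$. It is thus a local diffeomorphism of the phase space, and its derivative fixes each $G_j$. The range of $D\Psi(z,\xi)$ is the image of $\mathcal V(z)$ under that derivative, so $\Psi$ has constant rank.

By the constant rank theorem, $\Psi$ maps a neighborhood of $(z_*,0)$ onto a manifold with tangent space $\mathcal V(z_*)$ at $z_*$. For large $k$, this manifold contains $z_k'=\Psi(z_k,(\epsilon\eta^k_j)_{j\in J})$. By (6),
$$
\epsilon(z_k'-z_*)=\delta_kf_k+\sum_{j\notin J}\eta_j^kG_j(z_*)+o(\delta_k).
$$
Divide by $\delta_k+\sum_{j\notin J}\eta_j^k$ and pass to a subsequence. We obtain nonnegative numbers $\tau$ and $\eta_j$, $j\notin J$, with sum $1$, such that
$$
\tau f+\sum_{j\notin J}\eta_jG_j(z_*)\in\mathcal V(z_*).
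$$

*Step 3: time advances.* By the definition of $\mathcal V$, there are real numbers $\eta_j$, $j\in J$, such that
$$
\tau f+\sum_j\eta_jG_j(z_*)\in T_{z_*}\mathcal Z.
$$
Add to $\eta$ a large multiple of an element of $\mathcal C(z_*)$ with support $J$. The inclusion persists, and now $\eta\ge0$ and $\eta_jg_j(x_*)=0$ for all $j$.

If $\tau=0$, then $\eta\in\mathcal C(z_*)$ has a positive entry outside $J$, which is impossible. Hence $\tau>0$. The pair $\big(u_*,\ f+\tau^{-1}\sum_j\eta_jG_j(z_*)\big)$ lies in $\mathcal F(z_*)$ and its velocity is tangent to $\mathcal Z$. This proves the claim.

Lemma 4 now bounds the rank of $\mathcal E$ by $4^{n+1}-1$. Let $\pi$ be the projection onto time. Then $\Sigma^{(k)}\subseteq\pi(\mathcal E^{(k)})$ by induction: a sequence of distinct times in $\Sigma^{(k)}$ lifts to distinct points of the compact set $\mathcal E^{(k)}$, and their limit points lie in $\mathcal E^{(k+1)}$. The same rank bound therefore holds for $\Sigma$. ∎

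### 5.2 Regularity of the Input

*Proof of Theorem 2a.* Every time outside $\Sigma$ lies in an open interval $\mathcal I$ whose closure is contained in the domain of a companion. The companion is definable on $\mathcal I$.

Suppose that Condition 2 holds. Put
$$
\mathcal L=\{(t,\omega):\ t\in\mathcal I,\ \omega\ne\bar u(t)\}.
$$
If $u\ne\bar u$ on a set of positive measure, Theorem 1a gives a second companion whose input differs from $\bar u$ throughout a subinterval. By (3), both inputs lie in $\Omega(t,\lambda(t))$ a.e. there, which contradicts Condition 2. Hence $u=\bar u$ on $\mathcal I$, and $u$ is analytic outside $\Sigma$.

Suppose instead that Condition 3 holds. Let $\mathcal B$ be a compact box containing the state trajectory, and put
$$
\mathcal P(t)=\{(\xi,\omega):\ \xi\in\mathcal B,\ \bar v(t)\in\partial\varphi(t,\xi),\ \omega\in\Omega(t,\bar\lambda(t))\}.
$$
This is a definable family of convex sets, and $(x,u)\in\mathcal P(t)$ a.e. by (3).

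Let $(\xi,\omega)$ be any trajectory in $\mathcal P$ on $[t_1,t_2]$, and let $(\xi',\omega')$ be any admissible trajectory. Then
$$
\begin{aligned}
\int_{t_1}^{t_2}\ell(t,\xi')+c(\omega')-\ell(t,\xi)-c(\omega)\,dt
&\ge\int_{t_1}^{t_2}\bar v^{\mathsf T}(\xi'-\xi)+\bar\lambda^{\mathsf T}B(\omega'-\omega)\,dt\\
&=\big[\bar\lambda^{\mathsf T}(\xi'-\xi)\big]_{t_1}^{t_2}.
\end{aligned}\tag{7}
$$
Every trajectory in $\mathcal P$ is thus optimal between its endpoints. By Condition 3, *two trajectories in $\mathcal P$ with the same endpoints coincide*.

We show that, for any definable convex family with this property, every trajectory is analytic outside a finite set. The proof is by induction on $\max_t\dim\mathcal P(t)$, the empty case being vacuous.

By (D2) and (D3), after finitely many times are removed, the affine hull of $\mathcal P(t)$ has the following form on each remaining interval:
$$
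\{(\xi,\omega):\ C\xi=a,\ \ \omega=F\xi+e+Rs,\ \ s\in\mathbb R^q\}.
$$
The coefficients are definable and analytic in $t$, $C$ has full row rank, and $R$ is injective. Differentiating $C\xi=a$ shows that every trajectory in $\mathcal P$ satisfies, a.e.,
$$
\dot C\xi+C(A\xi+B\omega+w)=\dot a. \tag{8}
$$
After finitely many more times are removed, one of two cases holds throughout each interval.

In the first case, (8) fails at some point of $\mathcal P(t)$. Intersecting $\mathcal P(t)$ with (8) lowers its dimension and keeps all trajectories, so the induction hypothesis applies.

In the second case, (8) holds on the whole affine hull. If $q=0$, the state solves a linear differential equation with analytic coefficients, and the input $F\xi+e$ is analytic.

Suppose that $q>0$. By (8), for every polynomial $s(\cdot)$ the feedback $\omega=F\xi+e+Rs$ preserves the equation $C\xi=a$. The graph of $\mathcal P$ has the same dimension as the graph of its affine hull, so it has a relative interior point $(t_1,\xi_1,\omega_1)$. Let $s_1$ be the corresponding parameter. On a short interval $[t_1,t_2]$, every polynomial $s(\cdot)$ uniformly close to $s_1$ gives a trajectory in $\mathcal P$ starting from $\xi_1$. Its endpoint is an affine function of $s(\cdot)$ with values in $\mathbb R^n$, so two different choices have the same endpoint. The two trajectories differ because $R$ is injective. This is a contradiction, and the induction is complete.

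Under either condition, the times outside $\Sigma$ at which $u$ is not analytic form a discrete set. Theorems 1a and 1b and subadditivity of rank finish the proof. ∎

*Proof of Theorem 2b.* The pair $(x,u)$ is optimal between its endpoints. Let $\mathcal A$ be the convex set of states reachable from $x_0$ at time $t_f$.

If $x(t_f)$ is not in the relative interior of $\mathcal A$, choose a covector $\psi(t_f)$ that exposes a proper face containing $x(t_f)$. Extend it by $\dot\psi=-A^{\mathsf T}\psi$, and replace $\mathcal W(t)$ by the face on which $\psi^{\mathsf T}B\omega$ is maximal. The new family is definable and contains $u(t)$ a.e. Its reachable set has lower dimension.

On any interval, $\int\psi^{\mathsf T}B\omega\,dt$ is determined by the end states. An admissible input with the same end states as an input in the new family therefore lies in the new family too. Hence Condition 3 is preserved.

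After at most $n$ such steps, $x(t_f)$ lies in the relative interior of $\mathcal A$. The optimal running cost is a finite convex function of the final state on $\mathcal A$, so it has a subgradient at $x(t_f)$. Consequently $(x,u)$ solves a free-endpoint problem with a linear terminal cost, and is part of a normal extremal for the reduced family.

By (D5), the reduced family is continuous outside a finite set of times. Apply Theorem 2a, with $n_g=0$, on compact intervals that avoid this set. By locality, the times of non-analyticity outside the finite set have rank at most $4^{n+1}$. The finite set adds at most one to the rank. ∎

### 5.3 Lossless Convexification

*Proof of Theorem 3.* Write $u_i=\gamma_i\rho_2^ie_i$, with $e_i\in\mathcal U_i$ a unit vector. Maximizing $h$ over the $e_i$ leaves the linear program
$$
\max\ \sum_i\gamma_i\Gamma_i\quad\text{s.t.}\quad0\le\gamma_i\le1,\quad\sum_i\gamma_i\le K.
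$$
At a time that is not a tie, its solution is unique. It has $\gamma_i=1$ for the positive gains among the $K$ largest, and $\gamma_i=0$ otherwise. When $\Gamma_i>0$, the maximizing $e_i$ is also unique, being the normalized projection of $y$ onto $\mathcal U_i$. Thus $\Omega$ is a single bang-bang input at every such time.

Apply Theorem 1a with $\mathcal L=\{(t,\omega):\omega\text{ is not bang-bang}\}$. Almost every time at which $u$ is not bang-bang lies in an open interval with an $\mathcal L$-companion. By (3), almost every time in that interval is a tie. The tie condition is closed in $y$, and $y$ is right-continuous, so every time in the interval is a tie.

If there is no interval of ties, then $u\in\mathcal W_{\mathcal O}$ a.e. The two problems have the same cost and $\mathcal W_{\mathcal O}\subseteq\mathcal W$, so $(x,u)$ is globally optimal for Problem $\mathcal O$.

Condition 2 also holds in this case, so the proof of Theorem 2a shows that $u$ is analytic outside $\Sigma$. On each component of the complement, $\|u_i\|$ is continuous with values in $\{0,\rho_2^i\}$, and hence constant. ∎

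*Proof of Theorem 4.* The map $\mathcal F$ and the contingent cone have first-order descriptions. By quantifier elimination (Tarski, 1951), the sets $\mathcal S_j$ are semialgebraic. For real algebraic data they can be computed and tested for emptiness.

Suppose that a normal extremal has $u\notin\mathcal W_{\mathcal O}$ on a set $\mathcal T_0$ of positive measure. We may assume that $z$ is differentiable and $(u,\dot z)\in\mathcal F(z)$ on $\mathcal T_0$. Let $\mathcal T_{j+1}$ consist of the points of $\mathcal T_j$ that are limits of $\mathcal T_j$ from the right. Each step removes only countably many points. By (2) and induction, $z(\mathcal T_j)\subseteq\mathcal S_j$. Hence $\mathcal S_{2n+1}\ne\emptyset$.

Conversely, suppose that $\mathcal S_{2n+1}\ne\emptyset$. The sets $\mathcal S_0\supseteq\dots\supseteq\mathcal S_{2n+1}$ are invariant under time shifts, so their dimensions lie between $1$ and $2n+1$. Thus $\dim\mathcal S_{j+1}=\dim\mathcal S_j$ for some $j$.

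Apply Lemma 2 to $\mathcal S_j$ with $\mathcal L=\mathbb R\times(\mathbb R^p\setminus\mathcal W_{\mathcal O})$. The set $\mathcal S_{j+1}$ meets one of the resulting manifolds. That manifold is open in $\mathcal S_j$, so it has a tangency point and must be sliding.

An integral curve, shifted in time and restricted to a compact interval $[0,t_f]$, is a normal extremal whose input is never in $\mathcal W_{\mathcal O}$. By the computation in (7), it is optimal for its initial state and the terminal cost $m=-\bar\lambda(t_f)^{\mathsf T}x(t_f)$. ∎

## 6. Examples

**A fat Cantor set for a convex cost.** We show that Theorem 3 fails if $\ell$ is convex but not subanalytic. Take
$$
M=K=1,\quad\zeta=0,\quad\mathcal U_1=[0,\infty),\quad\rho_1^1=\tfrac32,\quad\rho_2^1=2,\quad\mathcal X=\mathbb R^2,\quad m=0,
$$
$$
\dot x_1=1,\qquad\dot x_2=u-1,\qquad x(0)=0,\qquad x_1(t_f)=1.
$$

Let $\mathcal E\subset[0,1]$ be a Cantor set of positive measure that contains $0$ and $1$. Put $\delta(t)=\operatorname{dist}(t,\mathcal E)$, $x^*=(t,\delta)$ and $u^*=1+\dot\delta$. Then $u^*$ equals $2$ on the left half of each gap, $0$ on the right half, and $1$ a.e. on $\mathcal E$.

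Let $y=0$ on $\mathcal E$. On each gap $(\alpha,\beta)$, let
$$
y(t)=(t-\alpha)^2(\beta-t)^2(\alpha+\beta-2t).
$$
The function $q=\dot y-\delta$ is Lipschitz, say with constant $L$. Put $g(s)=(Ls,q(s))$ and
$$
\ell(x)=\tfrac12x_2^2+\max_{0\le s\le1}\Big\{\int_0^sg^{\mathsf T}\dot x^*\,d\tau+g(s)^{\mathsf T}(x-x^*(s))\Big\}.
$$
This function is finite and convex.

At $x=x^*(t)$, the term with index $t$ exceeds the term with index $s$ by
$$
\int_s^t L(\tau-s)+(q(\tau)-q(s))\dot\delta(\tau)\,d\tau\ \ge\ 0.
$$
The maximum is therefore attained at $s=t$, and $(Lt,\dot y(t))\in\partial\ell(x^*(t))$. Since $y(0)=y(1)=0$, integration by parts gives, for every admissible pair of Problem $\mathcal R$,
$$
\int_0^1\ell(x)-\ell(x^*)\,dt\ \ge\ \int_0^1y\,(u^*-u)+\tfrac12(x_2-\delta)^2\,dt.
$$
Both terms on the right are nonnegative. Hence $u^*$ is the unique optimal input, and $(Lt^2/2,\,y)$ is a normal adjoint.

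The ties are the zeros of $y$, namely $\mathcal E$ and the midpoints of its gaps. They contain no interval. Nevertheless, $u^*=1$ is infeasible for Problem $\mathcal O$ on a set of positive measure.

**Infinitely many switchings.** Take $\ddot r=u-1$, $u\in[0,2]$, $\ell=r^2$ and $c=0$. This is the problem of Fuller (1963), and it satisfies Condition 3. Its optimal inputs switch infinitely often on the way to the origin. Thus "countable" cannot be replaced by "finite" in Theorems 2a and 2b.

**Rocket landing.** The landing problem of Malyuta and Açıkmeşe (2019) has a weighted $1$-norm state cost and a planar glide slope constraint, which is polyhedral. Assumption 2 and Condition 1 therefore hold. If a solution has no interval of ties, Theorems 1b and 3 show that it is lossless and changes thrust mode at most countably often. This remains true when the vehicle flies along the glide slope.

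## 7. Future Work

Several questions are not settled here. If Conditions 2 and 3 both fail, companions still exist, but an individual optimal input may be irregular. We have not proved that some optimal input is then analytic outside a countable set. Without Condition 1, for example at the apex of a circular cone, we obtain measure zero rather than countability. The exponential rank bound is probably far from sharp. Finally, the test of Theorem 4 relies on quantifier elimination, and an efficient version for second-order cone data would be useful.

## 8. Conclusion

For convex optimal control problems with subanalytic data and analytic state inequalities, every extremal has analytic companions outside a closed countable set of bounded rank. The input inherits this regularity when optimal inputs are unique or singular intervals are absent. For semi-continuous inputs, losslessness can therefore be certified by excluding ties on intervals, with no restriction on when the state constraint is active. Convexity alone does not justify that step, but convexity together with subanalyticity does.
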